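# Moment Matrices in Two-Stage Robust Optimization: Enumeration Is Essentially Optimal under SETH

Claude

*Autonomous unpublished manuscript*

**Abstract**

The lifting scheme of Georghiou, Tsoukalas and Wiesemann bounds a two-stage robust optimization problem from below by means of a moment matrix, which sums outer products over the $N$ extreme points of the uncertainty set. They ask whether this matrix can be obtained for general polytopes without listing these points. We show that under the Strong Exponential Time Hypothesis (SETH), listing is essentially optimal, even if the uncertainty set is nondegenerate and crude estimates suffice. For no $\alpha<1$ can an algorithm with runtime $N^\alpha\operatorname{poly}(L)$, where $L$ is the input length, *(i)* estimate $\log N$ within a constant factor, *(ii)* estimate the extreme point average of a $[0,1]$-valued affine function within a constant error below $1/2$, or *(iii)* return a valid lower bound that recovers a constant fraction of the scheme's initial dual bound. On nondegenerate sets, enumeration accomplishes all three tasks with $\alpha=1$. Assuming only $\mathrm P\neq\mathrm{NP}$, we rule out polynomial-time algorithms for *(ii)*, for *(iii)* and for constant-factor estimates of $N$.

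**Keywords:** robust optimization; dual decision rules; vertex enumeration; fine-grained complexity.

## 1 Introduction

Planning problems in which some actions can wait until the uncertain data is revealed are often modelled as

$$
\begin{array}{ll}
\text{minimize} & q^\top x\\
\text{subject to} & T(\xi)\,x+Wy(\xi)\ge h(\xi)\qquad\forall \xi\in\Xi\\
& x\in\mathbb R^{n_1},\quad y:\Xi\to\mathbb R^{n_2},
\end{array}\tag{$\mathcal P$}
$$

where $T$ and $h$ are affine and $\Xi=\{\xi\in\mathbb R^k:F\xi\le g\}$ is a nonempty polytope given by $l$ inequalities. The problem is intractable in general; see [19] for a recent classification of its complexity. Affine decision rules provide upper bounds [4], while scenario subsets [12] and decision rules for the dual problem [17] provide lower bounds.

Georghiou, Tsoukalas and Wiesemann [9] merge these ideas into two convergent hierarchies of bounds. Their lower bounds require the *moment matrix*

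$$
\Sigma=\sum_{\xi\in\operatorname{ext}\Xi}\begin{pmatrix}1\\ \xi\end{pmatrix}\begin{pmatrix}1\\ \xi\end{pmatrix}^{\!\top}.
$$

They give $\Sigma$ in closed form for several standard uncertainty sets, and they leave open whether it can be found for general polytopes without enumerating the extreme points [9, §2.2].

A partial answer follows from work on counting. The top left entry $N=|\operatorname{ext}\Xi|$ of $\Sigma$ is #P-hard to compute, as shown by Dyer [6] and Linial [18]. Elbassioni and Tiwary [7] prove the same for the centroid of the extreme points, and they show that approximating the centroid is NP-hard for *unbounded* polyhedra. Guo and Jerrum [11] prove that approximating $N$ is NP-hard for half-integral polytopes, and a related result on sampling extreme points is due to Najt. Erickson [8] obtains lower bounds for exact counting that are tight in odd dimensions, but in a restricted model of computation.

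These results leave two routes open. First, one might estimate $\Sigma$ much faster than by enumeration, say in time $\sqrt N\operatorname{poly}(L)$, in the spirit of the estimator of Avis and Devroye [2]. Second, $\Sigma$ is only a means to an end, and one might compute a bound of similar quality without it. We show that under SETH, both routes are closed. Our contributions are as follows.

1. We construct nondegenerate uncertainty sets whose extreme points concentrate on the solutions of a combinatorial problem. This makes it NP-hard to estimate $N$, to estimate the centroid, or to find any valid lower bound that competes with those of [9] (Theorem 1).
2. We encode satisfiability in a polytope with the face structure of a cube, at the price of one dimension per Boolean variable. The encoding remains sound on all faces up to a prescribed constant dimension.
3. We show that an algorithm with runtime $N^\alpha\operatorname{poly}(L)$ for any of the three tasks would solve $\kappa$-SAT in time $O(2^{(\alpha+\epsilon)n})$ for all $\kappa$ and $\epsilon>0$ (Theorem 2). Enumeration attains $\alpha=1$ on nondegenerate sets, so this exponent is optimal under SETH.

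On nondegenerate sets, $\mathcal P$ itself can be solved in time $N\operatorname{poly}(L)$. Under SETH, and measured by the worst-case exponent of $N$, roughly matching the *first* dual bound of [9] is thus as expensive as solving the problem. We are not aware of an earlier lower bound that matches enumeration for approximate vertex counting.

Section 2 formalizes the three tasks. Section 3 constructs the uncertainty sets, Section 4 develops the encoding, and Section 5 combines the two.

**Notation.** We write $[n]=\{1,\dots,n\}$ and denote the all-ones vector by $\mathbf e$. Logarithms are binary. All data is rational, and $L$ is the encoding length of the input. The symbol of an optimization problem also stands for its optimal value. A quantity is *quasi-polynomial* if it is at most $2^{(\log n)^{O(1)}}$.

## 2 Dual Bounds and Their Moment Matrices

For a scenario set $\Xi_S\subseteq\operatorname{ext}\Xi$, the dual bound of [9] can be written as

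$$
\begin{array}{ll}
\text{maximize} & \sum_{\xi\in\operatorname{ext}\Xi}h(\xi)^\top\lambda(\xi)\\
\text{subject to} & \sum_{\xi\in\operatorname{ext}\Xi}T(\xi)^\top\lambda(\xi)=q\\
& W^\top\lambda(\xi)=0,\quad\lambda(\xi)\ge0\qquad\forall\xi\in\operatorname{ext}\Xi\\
& \lambda\text{ agrees with an affine function on }(\operatorname{ext}\Xi)\setminus\Xi_S.
\end{array}\tag{$\underline{\mathcal P}(\Xi_S)$}
$$

For $\Xi_S=\emptyset$, both sums depend on the extreme points only through $\Sigma$. By [9, Proposition 3 and Theorem 1],

$$\underline{\mathcal P}(\emptyset)\le\underline{\mathcal P}(\Xi_S)\le\mathcal P.\tag{1}$$

We call $\Xi$ *nondegenerate* if exactly $k$ of its inequalities are binding at each extreme point. Fix a rational $\theta\in(0,1/2)$, however small, and consider the following tasks for nondegenerate sets $\Xi$.

- **(T1) Counting.** Return a number in $[\theta N,\,N/\theta]$.
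- **(T2) Averaging.** Given an affine function $f:\Xi\to[0,1]$, estimate $\bar f=N^{-1}\sum_{\xi\in\operatorname{ext}\Xi}f(\xi)$ with error at most $1/2-\theta$.
- **(T3) Bounding.** Given an instance of $\mathcal P$ with $0\le\underline{\mathcal P}(\emptyset)\le\mathcal P\le1$, return a number in $[\theta\,\underline{\mathcal P}(\emptyset),\,\mathcal P]$.

The first two tasks ask for coarse information about the first column of $\Sigma$. In (T2), an error of $1/2$ can be guaranteed without reading the input. By (1), task (T3) is accomplished by every member of the dual hierarchy, and by any other valid bound that comes within a constant factor of its weakest member.

**Observation 1** (Enumeration)**.** *Tasks (T1)–(T3) can be solved in time $N\operatorname{poly}(L)$. For nondegenerate $\Xi$, so can problem $\mathcal P$.*

**Proof of Observation 1.** Reverse search [3] lists the extreme points of a nondegenerate polytope in time $N\operatorname{poly}(L)$. Counting them settles (T1), and averaging the rounded values of $f$ settles (T2).

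A decision $x$ is feasible in $\mathcal P$ if and only if it admits a recourse decision at every extreme point [9, Proposition 1]. By Farkas' lemma, the feasible decisions form a polyhedron whose inequalities have polynomial encoding length and can be separated by solving $N$ linear programs. The ellipsoid method [10] solves $\mathcal P$ with polynomially many separations, which also settles (T3). $\square$

A $\kappa$-CNF formula is a conjunction of clauses with at most $\kappa$ literals each, and $\kappa$-SAT is the associated satisfiability problem. SETH [14] asserts that for every $\alpha<1$ there is a $\kappa$ for which $\kappa$-SAT on $n$ variables cannot be solved in time $O(2^{\alpha n})$.

## 3 Concentrating the Extreme Points of an Uncertainty Set

We intersect a cube with a thin neighbourhood of an affine subspace, and we then replicate the extreme points so that those inherited from the cube dominate. Slicing a cube is a classical source of hardness for vertex problems [6], and inflating the weight of selected solutions is a standard device in approximate counting.

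### 3.1 Thin Sections of Triangular Cubes

A *triangular cube* is a polytope

$$B=\{s\in\mathbb R_+^{2n}: s_{i0}+s_{i1}=r_i(s)\ \ \forall i\in[n]\},$$

where each $r_i$ is an affine function of the entries $s_{i'0},s_{i'1}$ with $i'<i$ that has nonnegative integer coefficients and a positive integer constant term. The choice $r_i\equiv1$ gives the unit cube. In general, $B$ is a deformed product in the sense of [1].

Since $r_i\ge1$ on $B$, the entries $s_{i0}$ and $s_{i1}$ never vanish together. The nonempty faces of $B$ are therefore the sets

$$B(E,v)=\{s\in B: s_{i,1-v_i}=0\ \ \forall i\notin E\},\qquad E\subseteq[n],\quad v\in\{0,1\}^{[n]\setminus E}.$$

On this face, the entries $s_{i1}$, $i\in E$, can be chosen one after another from $[0,r_i(s)]$, and they determine all other entries. Hence the face has dimension $|E|$. In particular, $B$ has one vertex $s(v)$ for each $v\in\{0,1\}^n$, and all vertices are integral. For $s\in B$ we define

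$$E(s)=\{i:s_{i0}s_{i1}>0\}\qquad\text{and}\qquad\mu(s)=\sum_{i=1}^n\min\{s_{i0},s_{i1}\}.$$

The smallest face containing $s$ has dimension $|E(s)|$. We call $U\ge1$ a *scale* of $B$ if every $s\in B$ satisfies $\|s\|_\infty\le U$ and $\|s-s(v)\|_\infty\le U\mu(s)$ for some $v$. The unit cube has scale $1$.

Let $\Psi:\mathbb R^{2n}\to\mathbb R^D$, $D\ge2$, be an affine map with integer coefficients whose components sum to zero. Let $\|\Psi\|$ be the largest $1$-norm of a row of its linear part, or $1$ if that is larger. For an integer $X$, we set

$$z_a(s)=\Psi_a(s)+X^{-a}\quad(a\in[D]),\qquad\omega=\sum_{a=1}^DX^{-a},\qquad\Pi=\{s\in B:z(s)\ge0\}.$$

Note that $\mathbf e^\top z(s)=\omega$ for all $s$.

**Proposition 1** (Thin Section)**.** *One can compute in polynomial time an $X_0$ such that the following holds for all $X\ge X_0$.*

*(i) We have $\|\Psi(s)\|_\infty\le1/2$ on $\Pi$, and a face of $B$ meets $\Pi$ if and only if it contains a zero of $\Psi$.*

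*(ii) At each extreme point $s$ of $\Pi$, exactly $|E(s)|$ components of $z(s)$ vanish.*

**Proof of Proposition 1.** For a nonempty face $G$ of $B$ and $I\subseteq[D]$, let $\Psi_I(G)$ be the image of $G$ under the components of $\Psi$ indexed by $I$. This polytope has integral vertices of polynomial encoding length. Since facet complexity is polynomially bounded in vertex complexity [20, Theorem 10.2], we can compute an $H\ge1$ such that every $\Psi_I(G)$ is described by inequalities with integer coefficients of absolute value at most $H$. Set $X_0=2DH+1$.

On $\Pi$ we have $0\le z_a\le\omega$ and hence $|\Psi_a|\le\omega\le2/X\le1/2$. Every zero of $\Psi$ in $B$ lies in $\Pi$. If $G$ contains no zero, then the origin violates an inequality $c^\top\psi\ge c_0$ in the description of $\Psi(G)$, so $c_0\ge1$. On $\Pi$, however, $|c^\top\Psi(s)|\le2DH/X<1$. Thus $G$ misses $\Pi$, which proves (i).

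For (ii), let $G$ be the smallest face containing $s$, and let $j=|E(s)|$. At least $j$ components of $z(s)$ vanish, since otherwise we could move $s$ in two opposite directions within $G\cap\Pi$. Suppose that $z_a(s)=0$ for all $a$ in a set $I$ of size $j+1$. The polytope $\Psi_I(G)$ is not full-dimensional, so one of its inequalities with $c\ne0$ holds on it with equality. This gives

$$-\sum_{a\in I}c_aX^{-a}=c_0\in\mathbb Z.$$

As $X>2H$, the left-hand side has absolute value below $1$. It is also nonzero, because its first nonzero term exceeds the sum of the others in absolute value. This is a contradiction. $\square$

An extreme point of $\Pi$ is determined by its binding inequalities. Hence the relative interior of a $j$-dimensional face of $B$ contains at most $D^j$ extreme points of $\Pi$. It contains none if $j\ge D$, since $\omega>0$.

We now apply the wedge operation of Klee and Walkup [16] repeatedly to the inequalities $z_a\ge0$. For positive integers $J_1,\dots,J_D$, our uncertainty set is

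$$\Xi=\left\{(s,w_1,\dots,w_D):s\in B,\ \ w_a\in\mathbb R_+^{J_a},\ \ \mathbf e^\top w_a=z_a(s)\ \ \forall a\in[D]\right\}.\tag{2}$$

Using the equations to eliminate every $s_{i0}$ and one entry of each $w_a$ brings $\Xi$ into the form $\{\xi\in\mathbb R^k:F\xi\le g\}$, with $k=n+\sum_a(J_a-1)$ and $l=2n+\sum_aJ_a$.

**Proposition 2** (Replication)**.** *If $X\ge X_0$ and $\Pi\ne\emptyset$, then $\Xi$ is nondegenerate. Its extreme points project onto those of $\Pi$, and exactly $\prod_{a:z_a(s)>0}J_a$ of them project onto $s\in\operatorname{ext}\Pi$.*

**Proof of Proposition 2.** At an extreme point, no $w_a$ has two positive entries, as we could otherwise shift mass between them in either direction. Selecting one entry of each $w_a$ and setting the others to zero defines a face of $\Xi$ that the projection maps bijectively onto $\Pi$. Thus $(s,w)$ is extreme if and only if $s\in\operatorname{ext}\Pi$ and each $w_a$ has at most one positive entry. This gives the count.

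With $j=|E(s)|$, exactly $n-j$ entries of $s$ vanish. By Proposition 1(ii), exactly $j+\sum_a(J_a-1)$ entries of $w$ vanish. The total is $k$. $\square$

We call an extreme point $(s,w)$ *Boolean* if $s$ is a vertex of $B$. By Propositions 1 and 2, each vertex of $B$ that is a zero of $\Psi$ contributes $\prod_aJ_a$ Boolean extreme points, and there are no others. We denote by $\rho$ the fraction of extreme points of $\Xi$ that are not Boolean.

**Example 1.** *Let $B$ be the unit square, $\Psi=(\psi,-\psi)$ and $J_1=J_2=J$. For $\psi=2s_{11}+2s_{21}-1$, the section $\Pi$ is a quadrilateral and $N=4J$. For $\psi=s_{11}+2s_{21}-1$, it is a pentagon that contains a vertex of $B$, and $N=J^2+4J$. In the second case, $\rho\to0$ as $J$ grows.*

### 3.2 A Problem with a Nearly Exact Dual Bound

Let $U$ be a scale of $B$ and $K=2U\|\Psi\|$. Over a nonempty set (2), consider the following instance of $\mathcal P$, which has right-hand side uncertainty only:

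$$
\begin{array}{ll}
\text{minimize}&\tau\\
\text{subject to}&\left.\begin{array}{l}\tau\ge0,\quad\tau+K\,\mathbf e^\top y(\xi)\ge1\\
y_i(\xi)\le s_{i0},\quad y_i(\xi)\le s_{i1},\quad y_i(\xi)\ge0\quad\forall i\in[n]\end{array}\right\}\ \forall\xi=(s,w)\in\Xi.
\end{array}\tag{3}
$$

**Proposition 3** (Dual Bound)**.** *Problem (3) has the following two properties.*

*(i) $\max\{0,\ 1-4nU^3\|\Psi\|\rho\}\le\underline{\mathcal P}(\emptyset)\le\mathcal P\le1$.*

*(ii) If no vertex of $B$ is a zero of $\Psi$, then $\mathcal P=0$.*

**Proof of Proposition 3.** The recourse $y_i=\min\{s_{i0},s_{i1}\}$ is optimal, so

$$\mathcal P=\max\Big\{0,\ 1-K\min_{s\in\Pi}\mu(s)\Big\}\le1.$$

Placing the multiplier $1/N$ on $\tau\ge0$ and zero on all other constraints shows that $\underline{\mathcal P}(\emptyset)\ge0$. Next, assign to the five types of constraints, in the order displayed, the multipliers

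$$0,\qquad\frac1N,\qquad\frac{Ks_{i1}}N,\qquad\frac{Ks_{i0}}N,\qquad\frac{K(s_{i0}+s_{i1}-1)}N.$$

These are affine, and they are nonnegative on $\Xi$ since $r_i\ge1$. The weighted coefficients of each $y_i$ cancel at every $\xi$, and those of $\tau$ sum to $1$ over the extreme points. The multipliers are thus feasible in $\underline{\mathcal P}(\emptyset)$. Their objective value is the extreme point average of $1-2K\sum_is_{i0}s_{i1}$. The sum vanishes at Boolean extreme points and is at most $nU^2$ elsewhere. Together with (1), this proves (i).

For (ii), let $s\in\Pi$ and choose $v$ with $\|s-s(v)\|_\infty\le U\mu(s)$. The vector $\Psi(s(v))$ is integral and nonzero, whereas $\|\Psi(s)\|_\infty\le1/2$. Hence $\|\Psi\|U\mu(s)\ge1/2$, that is, $K\mu(s)\ge1$. $\square$

The unit cube already suffices to exclude polynomial-time algorithms.

**Theorem 1** (NP-Hardness)**.** *For every $\theta$, each of the tasks (T1)–(T3) is NP-hard under Turing reductions.*

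**Proof of Theorem 1.** It is NP-hard to decide whether a linear system with $0/1$ data has a solution $v\in\{0,1\}^{n_0}$, as this generalizes the exact cover problem. Let $S$ be the number of solutions. We create $R=n_0+2$ copies of each variable and identify them with the coordinates $s_{i1}$ of the unit cube of dimension $n=Rn_0$. The components of $\Psi$ are the residuals of the system at the first copies, the differences between each first copy and the other copies of the same variable, and the negative sum of all these. We take $X=X_0$ and

$$J_1=\dots=J_D=J=\lceil12n^2D\|\Psi\|/\theta^2\rceil,\qquad\eta=\frac{nD}J\le\frac{\theta^2}{12n\|\Psi\|}.$$

If $\Xi$ is empty, which we check by linear programming, then $S=0$. Assume that it is not.

There are $SJ^D$ Boolean extreme points. If a $j$-dimensional face of $B$ contains a zero of $\Psi$, then the copies of a variable that it fixes all have the same value. There are at most $2^{n_0}n^j$ such faces. If $j<R$, then the face fixes a copy of every variable, so the zero is a vertex that encodes a solution. There are at most $Sn^j$ such faces. By Propositions 1 and 2, the number of non-Boolean extreme points is at most

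$$J^D\Big(S\sum_{j\ge1}\eta^j+2^{n_0}\sum_{j\ge R}\eta^j\Big)\le(2S+1)\,\eta J^D.$$

If $S=0$, then $N<\theta^2J^D$ and $\mathcal P=0$. If $S\ge1$, then $N\ge J^D$ and $\rho\le3\eta$, and Proposition 3 gives $\underline{\mathcal P}(\emptyset)\ge1-\theta^2$. Both (T1) and (T3) distinguish these cases.

For (T2), let $f$ be the first copy of $v_1$, and suppose that $S\ge1$. An estimate of at least $1/2$ implies $\bar f\ge\theta>\rho$, so some solution has $v_1=1$. Likewise, an estimate below $1/2$ implies that some solution has $v_1=0$. We add the corresponding equation to the system and repeat with the next variable. After $n_0$ rounds we hold a solution if one exists, and we can verify it. $\square$

## 4 Encoding Satisfiability in a Triangular Cube

To obtain the sharp exponent, an unsatisfiable formula in $n$ variables must lead to little more than $2^n$ extreme points. We can therefore no longer copy variables. The unit cube is also unsuitable, since its vertices can be searched for a zero of $\Psi$ in time $2^{n/2}\operatorname{poly}(L)$ [13]. The next two subsections address these obstacles in turn.

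### 4.1 Formulas That Tolerate Erasures

A point on a $d$-dimensional face of $B$ leaves up to $d$ variables undecided. We call a CNF formula *$d$-extendable* if the following holds for every set $E$ of at most $d$ variables: each assignment of the variables outside $E$ that satisfies all clauses avoiding $E$ extends to a satisfying assignment. We call the formula *$\Delta$-bounded* if each clause consists of between $1$ and $\Delta$ literals on distinct variables, and each variable occurs in at most $\Delta$ clauses.

We use the Sparsification Lemma [14, 15]. It states that for all $\kappa$ and $\delta>0$, a $\kappa$-CNF formula in $n$ variables can be rewritten in time $2^{\delta n}\operatorname{poly}(n)$ as a disjunction of at most $2^{\delta n}$ $\kappa$-CNF formulas in the same variables, in each of which every variable occurs $O_{\kappa,\delta}(1)$ times. We combine it with the classical product of parity-check codes.

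**Proposition 4** (Extendable Formulas)**.** *For all $\kappa,d\ge1$ and $\delta\in(0,1)$ there is a $\Delta$ with the following property. A $\kappa$-CNF formula in $n_0$ variables can be transformed in time $2^{\delta n_0}\operatorname{poly}(n_0)$ into $O(2^{\delta n_0})$ formulas in $n=n_0+O(1)$ variables that are $\Delta$-bounded and $d$-extendable. The original formula is satisfiable if and only if one of the new formulas is.*

**Proof of Proposition 4.** Apply the Sparsification Lemma with parameter $\delta/2$, and discard any formula with an empty clause. Let $\nu=\lceil2d/\delta\rceil$. After adding fewer than $\nu^d$ dummy variables, we can arrange the variables in disjoint copies of the grid $[\nu]^d$. These grids contain $dn/\nu\le\delta n/2$ axis-parallel lines.

For each sparse formula and each assignment of a parity to every line, we form the system $\mathcal S$ that consists of the clauses and the parity equations of the lines. There are $O(2^{\delta n_0})$ systems, and the original formula is satisfiable if and only if one of them is.

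Fix $\mathcal S$. Let $\hat v_{i,0}=v_i$. For $a\in[d]$, let $\hat v_{i,a}$ be the expression obtained by solving for $v_i$ the parity equation of the line through $i$ in direction $a$. The expressions $\hat v_{i,0},\dots,\hat v_{i,d}$ involve pairwise disjoint, nonempty sets of variables.

For every constraint of $\mathcal S$, consider all ways of replacing each of its variables $v_i$ by one of these $d+1$ expressions. Write each resulting condition as a CNF, with one clause for each violating assignment of the variables involved. Let $\varphi$ be the conjunction of all these clauses. Each condition involves $O(1)$ variables and each variable is involved in $O(1)$ conditions, so $\varphi$ is $\Delta$-bounded for some $\Delta=\Delta(\kappa,d,\delta)$. The formula $\varphi$ is equivalent to $\mathcal S$, since it includes the unchanged constraints and since $\hat v_{i,a}=v_i$ at every solution of $\mathcal S$.

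Now let $|E|\le d$, and let $v$ be an assignment outside $E$ that satisfies all clauses avoiding $E$. For each $i$, choose $a(i)$ such that $\hat v_{i,a(i)}$ involves no variable of $E$, taking $a(i)=0$ for $i\notin E$. Then $v_i^\star=\hat v_{i,a(i)}$ defines an extension of $v$. For each constraint of $\mathcal S$, the condition produced by the choices $a(\cdot)$ avoids $E$ and is therefore satisfied by $v$. Hence $v^\star$ solves $\mathcal S$ and satisfies $\varphi$. $\square$

### 4.2 Evaluating the Clauses

At a vertex $s(v)$, the entry $s_{ib}$ is the product of $r_i$ and the indicator of $v_i=b$. A triangular cube thus offers one multiplication per variable, whereas a formula needs one per occurrence of a variable. We use the Chinese remainder theorem to let one multiplication serve all occurrences. Packing products in this way and then guessing their sum is an idea that Williams [21] and Chen [5] use for inner product problems.

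**Proposition 5** (Encoding)**.** *Fix $\Delta$ and $d$, and let $\varphi$ be a $\Delta$-bounded, $d$-extendable formula in $n$ variables. In quasi-polynomial time, one can construct an $n$-dimensional triangular cube $B$ with a scale $U=\operatorname{poly}(n)$, as well as at most $Q$ affine maps $\Psi:\mathbb R^{2n}\to\mathbb R^{d+2}$, where $Q$ is quasi-polynomial. Each map has integer coefficients of absolute value at most $Q$, and its components sum to zero. Moreover:*

*(i) If $v$ satisfies $\varphi$, then $s(v)$ is a zero of one of the maps.*

*(ii) If a face of dimension at most $d$ contains a zero of one of the maps, then it contains $s(v)$ for some $v$ that satisfies $\varphi$.*

**Proof of Proposition 5.** We proceed in four steps.

*Step 1: The cube.* Let $\Gamma=\Delta^2$. By greedy colouring, we partition the variables into $\Gamma$ *layers* such that no clause has two variables in the same layer. We likewise partition the clauses into $\Gamma$ *classes* such that clauses of the same class share no variable. Number the variables layer by layer, and let $j(C)$ be the class of clause $C$.

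Let $p_1,\dots,p_\Gamma$ be the smallest primes exceeding $n$, and let $\Lambda=\operatorname{poly}(n)$ be their product. Choose $\pi_j\in\{0,\dots,\Lambda-1\}$ congruent to $1$ modulo $p_j$ and to $0$ modulo the other primes.

Consider a clause $C$ with variables $i_1<\dots<i_m$ that is violated by the values $b_1,\dots,b_m$. We define its inputs and its output as

$$u_{C,i_1}=1,\qquad u_{C,i_t}=s_{i_{t-1},b_{t-1}}\quad(2\le t\le m),\qquad o_C=s_{i_m,b_m}.$$

The cube $B$ is given by

$$r_i(s)=\Lambda+\sum_{C\ni i}\pi_{j(C)}\,u_{C,i}(s).$$

Each $r_i$ depends on earlier layers only. Let $\beta=(\Delta+1)\Lambda$. By induction, the entries of any $s\in B$ in layer $\ell$ are at most $\beta^\ell$. Choose $v$ such that $s_{i,v_i}\ge s_{i,1-v_i}$ for all $i$. Then both entries of variable $i$ differ from those of $s(v)$ by at most $\mu(s)+|r_i(s)-r_i(s(v))|$, and induction bounds this by $\beta^\ell\mu(s)$ in layer $\ell$. Thus $U=\beta^\Gamma$ is a scale.

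We claim that if $s\in B(E,v)$ is integral and the clause $C$ avoids $E$, then

$$o_C(s)\equiv\begin{cases}1&\text{if $v$ violates $C$}\\0&\text{otherwise}\end{cases}\pmod{p_{j(C)}}.\tag{4}$$

Indeed, $C$ is the only clause of its class that contains $i_t$, so $r_{i_t}(s)\equiv u_{C,i_t}(s)$ modulo $p_{j(C)}$. As $i_t\notin E$, the entry $s_{i_t,b_t}$ equals $r_{i_t}(s)$ if $v_{i_t}=b_t$ and zero otherwise. The claim follows by induction on $t$.

*Step 2: The tests.* Let $\mathcal T$ consist of the residue classes of $[n]$ modulo each of the first $d\lceil\log n\rceil+1$ primes. A positive integer below $n$ has at most $\log n$ prime divisors. Hence

$$\text{for all }i\in[n]\text{ and }E\subseteq[n]\text{ with }|E|\le d,\text{ some }A\in\mathcal T\text{ satisfies }i\in A\text{ and }A\cap E\subseteq\{i\}.\tag{5}$$

For each $A\in\mathcal T$, we introduce two kinds of linear functions of $s$:

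- for each layer, the *layer test* sums $s_{i1}$ over the variables $i\in A$ of that layer;
- for each class, the *class test* sums $o_C$ over the clauses $C$ of that class whose last variable lies in $A$.

These tests form a linear map $\Phi:\mathbb R^{2n}\to\mathbb R^M$ with $M=(\log n)^{O(1)}$ and $\Phi(B)\subseteq[0,nU]^M$. Call $\gamma\in\{0,\dots,nU\}^M$ a *target* if, for every $j$, its entries for the tests of class $j$ are divisible by $p_j$. There are quasi-polynomially many targets. By (4), $\Phi(s(v))$ is a target whenever $v$ satisfies $\varphi$.

*Step 3: Soundness.* Let $s\in B(E,v)$ with $|E|\le d$, and suppose that $\Phi(s)$ is a target. We show that $B(E,v)$ contains the vertex of a satisfying assignment.

We first prove that $s$ is integral, by induction over the layers. If the earlier layers are integral, then so is $r_i(s)$ for each $i$ in the current layer. For $i\notin E$, the two entries of $i$ are $0$ and $r_i(s)$. For $i\in E$, property (5) provides a layer test in which all summands other than $s_{i1}$ belong to variables outside $E$. The test has an integer value, so $s_{i1}$ and $s_{i0}=r_i(s)-s_{i1}$ are integers.

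Suppose now that $v$ violates a clause $C$ that avoids $E$, and let $j=j(C)$. At most $d$ clauses of class $j$ meet $E$. Applying (5) to their last variables yields a test of class $j$ that includes $C$ and only includes clauses that avoid $E$. By (4), its value is congruent modulo $p_j$ to the number of included clauses that $v$ violates. This number lies between $1$ and $n<p_j$, which contradicts the definition of a target.

Hence $v$ satisfies all clauses that avoid $E$. It therefore extends to a satisfying assignment $v^\star$, and $s(v^\star)\in B(E,v)$.

*Step 4: Compression.* We construct $V\in\mathbb Z^{(d+1)\times M}$ that is injective on the span of any $d+1$ vectors from $\{-nU,\dots,nU\}^M$. Let $Y$ be a matrix whose columns are $m\le d+1$ linearly independent vectors of this kind. The determinant of the first $m$ rows of $VY$ is a nonzero polynomial of degree $m$ in the entries of $V$. The product of these polynomials over all $Y$ has quasi-polynomial degree $Q'$, so it is nonzero at some point of $\{0,\dots,Q'\}^{(d+1)\times M}$. This grid has quasi-polynomial size, and exhaustive search finds a suitable $V$.

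For each target $\gamma$, let $\Psi$ consist of the $d+1$ components of $V(\Phi(s)-\gamma)$ and their negative sum. Statement (i) follows from Step 2. For (ii), note that a point $s$ on a face of dimension at most $d$ is a convex combination of at most $d+1$ vertices. Thus $\Phi(s)-\gamma$ lies in a subspace on which $V$ is injective. If $\Psi(s)=0$, then $\Phi(s)=\gamma$, and Step 3 applies. $\square$

The compression in Step 4 is essential for the exponent. With only $d+2$ components, an unsatisfiable formula leaves a single positive $z_a$ at each extreme point of $\Pi$, while a Boolean extreme point has $d+2$ of them. Replication then has a small effect on the former points and a very large effect on the latter.

## 5 Optimality of Enumeration

We can now prove our main result.

**Theorem 2** (Optimality of Enumeration)**.** *Fix $\theta\in(0,1/2)$ and $\alpha\in[0,1)$. If one of the tasks (T1)–(T3) can be solved for nondegenerate uncertainty sets in time $N^\alpha\operatorname{poly}(L)$, then $\kappa$-SAT on $n$ variables can be solved in time $O(2^{(\alpha+\epsilon)n})$ for all $\kappa$ and $\epsilon>0$, and SETH fails. This remains true if (T1) only asks for a number in $[N^\theta,N^{1/\theta}]$, and if (T3) is restricted to instances of the form (3).*

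**Proof of Theorem 2.** Suppose that the algorithm takes at most $bN^\alpha L^b$ steps for some constant $b$. Fix a small rational $\delta>0$, and set

$$d=\lceil(3+1/\delta)/\theta^2\rceil,\qquad D=d+2.$$

By Proposition 4, it suffices to decide $O(2^{\delta n})$ formulas $\varphi$ that are $\Delta$-bounded and $d$-extendable. Throughout, $n$ is large compared with all constants.

Apply Proposition 5 to $\varphi$. For each of the resulting maps $\Psi$, form the set (2) with

$$J=2^{\lceil\delta n\rceil},\qquad J_1=\dots=J_{D-1}=J,\qquad J_D=J^2,\qquad X=\max\{X_0,n\},$$

and discard it if it is empty. Each remaining set is nondegenerate by Proposition 2. We equip it with problem (3) and with the affine function $f=1-z_D/\omega$, which takes values in $[0,1]$. Since $k,l\le2J^2$ and all coefficients have $\operatorname{poly}(n)$ bits, the input length satisfies $L\le J^5$.

The section $\Pi$ has at most $\sum_{j<D}2^nn^jD^j\le2^nJ$ extreme points. Those with $|E(s)|=D-1$ have a single positive $z_a$. Together, they account for at most

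$$N_0=2^nJ^3\le J^{3+1/\delta}$$

extreme points of $\Xi$. We distinguish two cases.

*Case 1: $\varphi$ is unsatisfiable.* Consider any of the sets. By Propositions 5(ii) and 1(i), $\Pi$ misses all faces of $B$ of dimension at most $D-2$. Hence every extreme point of $\Pi$ has $|E(s)|=D-1$, so $N\le N_0$. Proposition 3(ii) gives $\mathcal P=0$.

To determine $\bar f$, let $G$ be a $(D-1)$-dimensional face of $B$ that meets $\Pi$. The convex set $\{s\in\operatorname{aff}G:z(s)\ge0\}$ meets $G$ but not its relative boundary. It is therefore contained in $G$, and in particular bounded. Thus $z$ is injective on $\operatorname{aff}G$ and maps it onto the hyperplane $\mathbf e^\top z=\omega$. It follows that $G\cap\Pi$ is a simplex with one vertex for each $a\in[D]$, at which $z_a=\omega$. Every extreme point of $\Pi$ lies in exactly one such simplex, and Proposition 2 yields $\bar f=(D-1)J/\big((D-1)J+J^2\big)$. In summary, *every* set satisfies

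$$N\le N_0,\qquad\bar f<\theta,\qquad\underline{\mathcal P}(\emptyset)=\mathcal P=0.\tag{6}$$

*Case 2: $\varphi$ has $S\ge1$ satisfying assignments.* By Proposition 5(i), one of the maps vanishes at $S'\ge\max\{1,S/Q\}$ vertices of $B$. Its uncertainty set has $S'J^{D+1}$ Boolean extreme points.

An extreme point of $\Pi$ with $1\le|E(s)|\le d$ accounts for at most $J^D$ extreme points of $\Xi$. By Propositions 1(i) and 5(ii), its smallest face contains the vertex of a satisfying assignment, so there are at most $S(nD)^D$ such points. All remaining non-Boolean extreme points have $|E(s)|=D-1$. Since $N_0\le J^D$, we obtain

$$\rho\le\frac{S(nD)^DJ^D+N_0}{S'J^{D+1}}\le\frac{Q(nD)^D+1}J=2^{-\delta n+o(n)}.$$

The factor $4nU^3\|\Psi\|$ is quasi-polynomial, so Proposition 3(i) gives $\underline{\mathcal P}(\emptyset)\ge1-o(1)$. At Boolean extreme points we have $f=1-X^{-D}/\omega\ge1-1/n$, and hence $\bar f\ge1-o(1)$. Finally, $N\ge J^{d+3}$ and $J^d\ge N_0^{1/\theta^2}$. In summary, *some* set satisfies

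$$N\ge J^3N_0^{1/\theta^2},\qquad\bar f>1-\theta,\qquad\underline{\mathcal P}(\emptyset)>1-\theta.\tag{7}$$

Call an output of the algorithm *small* if it is at most $N_0^{1/\theta}$ for either version of (T1), below $1/2$ for (T2), or zero for (T3). Every correct output is small under (6), and no correct output is small under (7).

We run the algorithm on each set for at most $bN_0^\alpha J^{5b}$ steps, and we declare $\varphi$ unsatisfiable if and only if all runs finish with a small output. In Case 1, all runs do so. In Case 2, the run on a set satisfying (7) either exceeds the limit or returns an output that is not small. The decision is therefore correct.

There are $O(2^{\delta n})\,Q$ runs overall, and each takes time $2^{\alpha n}J^{O(1)}$, including the construction of its input. The total time is $2^{\alpha n+O(\delta n)+o(n)}$, where the constant in $O(\delta n)$ depends only on $b$. Choosing $\delta$ small enough completes the proof. $\square$

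The same proof applies to randomized algorithms with bounded error, under the randomized version of SETH, if each run is repeated $O(n)$ times and decided by majority. We conclude with two remarks on the scope of the result.

**Remark 1** (Substitutes for the Dual Bound)**.** *One can avoid $\Sigma$ by sampling scenarios [12], or by applying dual decision rules under a more convenient distribution on $\Xi$ [17]. Such bounds remain valid. However, the proof of Theorem 2 uses (T3) only to separate $\mathcal P=0$ from $\underline{\mathcal P}(\emptyset)>1-\theta$. Under SETH, every valid lower bounding method with runtime $N^\alpha\operatorname{poly}(L)$, $\alpha<1$, therefore fails to improve on the trivial bound $0$ for some instance in which $1-\theta<\underline{\mathcal P}(\emptyset)\le\mathcal P\le1$.*

**Remark 2** (Sets with Few Inequalities)**.** *The sets in the proof of Theorem 2 have dimension $2^{\Theta(\delta n)}$, which serves only to keep them nondegenerate. Suppose that we replace the conditions on $w_a$ in (2) by $w_a\in[0,z_a(s)]^{\log J_a}$. At an extreme point, each entry of $w_a$ equals $0$ or $z_a(s)$, and each pattern of such choices defines a face that projects bijectively onto $\Pi$. The counts in Proposition 2 are thus unchanged, while now $l=O(n)$ and $N\ge2^{\delta n}$. Hence Theorem 2 also holds for the class of possibly degenerate uncertainty sets with $l\le(\log N)^2$ inequalities. We do not know whether it holds for sets that are both this small and nondegenerate.*
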